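# An order barrier and a tolerance threshold for one-corrector continuation methods with the objective as merit function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies predictor-corrector methods for equality-constrained optimization that take one Newton corrector per step and never increase the objective. The regularization continuation method (Rcm) of Luo, Xiao and Zhang is of this type. We construct a planar problem with a linear objective, a Lipschitz Jacobian and quadratic growth on which, from a given feasible point, no choice of predictors yields an order above $3/2$ per Jacobian evaluation. Full-step SQP has order $2$ on it. For twice continuously differentiable problems with a nonvanishing cubic form, the same exponent limits a single step that reuses the Jacobian. An explicit time step attains the order $3/2$ locally, given quadratic growth and an accurate preconditioner.

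We also determine how the feasibility tolerance $\epsilon_0$ of Rcm must depend on a small optimality tolerance $\epsilon$. On one analytic problem, Rcm stalls from an arc of feasible points unless $\epsilon_0<\epsilon^2/400$. With such a tolerance it needs $\Omega(\epsilon^{-1/2})$ iterations from another point. Conversely, under Lipschitz, regularity and boundedness assumptions, a small multiple of $\epsilon^2$ gives termination in $O(\epsilon^{-2})$ iterations.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$. Gradient projection and continuation methods [2, 3] move along the tangent space and then return to the feasible set. The Rcm method [1] makes the return cheap. It uses one Newton corrector, reuses the Jacobian when it can, and tolerates a violation $\epsilon_0$. It then judges the step by $f$, without a penalty term. Its convergence theorem asks for a sufficiently small $\epsilon_0$, its implementation takes $\epsilon_0=\epsilon/10$, and it aims at Newton-like speed near a solution.

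A tangent step followed by a corrector with the old Jacobian converges two-step superlinearly in the exact penalty method of Coleman and Conn [4]. Known examples that limit local rates, such as [5, 6, 7], concern particular iterations. The Maratos effect [8] is the rejection of a good step, and the corrector is its standard remedy [9, 10].

It is also known that a test on $f$ alone requires control of the violation. Different safeguards appear in [11, 12, 13]. In unconstrained optimization, errors of size $\epsilon_0$ in $f$ lead to gradient guarantees of size $\sqrt{\epsilon_0}$ [14]. For first-order complexity, $O(\epsilon^{-2})$ is known for sequential quadratic programming (SQP) with a penalty function [15], and this exponent is optimal already without constraints [16].

Here we prove limits that no preconditioner or time-step rule can remove. They come from an effect opposite to that of Maratos. A good step is accepted, but its small violation pushes $f$ below the optimal value. A method that never increases $f$ can then no longer reach the solution. Avoiding this trap restricts the order to $3/2$ and forces $\epsilon_0=O(\epsilon^2)$ in Rcm, and both exponents are sharp. The order bound holds even if the predictors are chosen with full knowledge of the problem. We know of no earlier bound of this kind.

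Section 2 describes the methods and two test problems. Section 3 proves the lower bounds and their converses. Section 4 makes an exact comparison with SQP, and Section 5 concludes.

## 2 The predictor-corrector methods

### 2.1 Frozen and fresh steps

Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put

$$A^\dagger=A^T(AA^T)^{-1},\qquad P=I-A^\dagger A,\qquad p=Pg,\qquad L(x,\lambda)=f(x)+\lambda^Tc(x).$$

Norms are Euclidean unless indicated, and derivatives and arithmetic are exact. A point is *$\epsilon$-KKT* if $\|p\|\le\epsilon$ and $\|c\|\le\epsilon$ there.

A *step* from $x$ to $\hat x$ consists of a predictor and a corrector:

$$y=x+s^p,\qquad A(x)s^p=-\alpha c(x),\quad 0\le\alpha\le1, \tag{2}$$

$$\hat x=y+s^c,\qquad s^c=-A(\tilde x)^\dagger c(y),\quad \tilde x\in\{x,y\}. \tag{3}$$

The tangential part of $s^p$ is arbitrary. The case $\alpha=0$ contains the steps of Rcm, and $\alpha=1$ contains SQP steps with a second-order correction. Since $A(\tilde x)s^c=-c(y)$, we have

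$$c(\hat x)=\int_0^1\big(A(y+ts^c)-A(\tilde x)\big)s^c\,dt. \tag{4}$$

The step is *frozen* if $\tilde x=x$, and *fresh* otherwise. We set $\nu=3$ for a frozen step and $\nu=4$ for a fresh one.

A *monotone run* is a sequence of steps $x_0,x_1,\dots$ with $f(x_{k+1})\le f(x_k)$. Its *Jacobian count* charges one for each frozen step and two for each fresh step. Rejected trials are free.

### 2.2 The regularization continuation method

With a time step $\Delta t_k$ and a symmetric matrix $B_k$, the predictor of Rcm is

$$s_k^p=-\frac{\Delta t_k}{1+\Delta t_k}\,P_k\Big(\frac{\sigma_0}{\Delta t_k}I+B_k\Big)^{-1}p_k. \tag{5}$$

The frozen corrector is used unless it leaves $\|c(\hat x)\|>\epsilon_0$, in which case the fresh one replaces it. Put $s_k=\hat x-x_k$ and

$$Pred_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad Ared_k=f(x_k)-f(\hat x),\qquad \rho_k=Ared_k/Pred_k .$$

The step is accepted when it is defined and

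$$\|c(\hat x)\|\le\epsilon_0,\qquad Pred_k\ge\eta\|s_k^p\|\|p_k\|,\qquad \rho_k\ge\eta. \tag{6}$$

An accepted step doubles $\Delta t_k$ if $\rho_k\ge3/4$ and keeps it if $1/4<\rho_k<3/4$. Every other outcome halves it. The method stops when $\|p_k\|\le\epsilon$. Its parameters are $\eta=10^{-6}$, $\sigma_0=10^{-5}$, $\Delta t_0=10^{-2}$ and $B_0=I$. The accepted steps form a monotone run.

**Remark 1.** The pseudocode in [1] uses maximum norms and sometimes reuses an old direction or factorization. In our lower bounds the first change affects only constants, and the second has no effect. Theorem 5 concerns the version analysed in [1], in which (5) holds at every iteration.

### 2.3 Two test problems

For $x=(u,v)$, let $x_+$ be the componentwise positive part, and put $w(x)=\|x_+\|$ and $S(x)=u+v$.

**Problem 1.** For $\kappa\ge1$, let

$$c(x)=S(x)+\tfrac12w(x)^2,\qquad f(x)=\tfrac12w(x)^2-\kappa c(x),\qquad x_0=(1,-\tfrac32).$$

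The function $c$ is convex, but not twice differentiable. Its gradient $(1,1)^T+x_+$ is $1$-Lipschitz and has norm at least $\sqrt2$. The point $x_0$ is feasible. The solution is $x^*=0$, with value $0$ and multiplier $\kappa$, and

$$\|p(x)\|=|u_+-v_+|\,/\,\|\nabla c(x)\|. \tag{7}$$

For $\kappa=1$ the objective is $-u-v$, so the smoothness assumptions of [1] hold. For $\kappa>1$ it is piecewise quadratic, and $\kappa$ measures the multiplier against the curvature of $f$ along the feasible set.

**Problem 2.** With $\Lambda=(1+1/\Delta t_0)(1+\sigma_0/\Delta t_0)=101.101$, let

$$c(x)=\tfrac12(u^2+v^2-1),\qquad f=\Lambda F,\qquad F(x)=1-u-\tfrac1{12}\sin^3v .$$

For $x^*=(1,0)$, the inequality $|\sin^3v|\le v^2$ gives

$$F(x)=\tfrac12\|x-x^*\|^2-\tfrac1{12}\sin^3v-c(x)\ \ge\ \tfrac13\|x-x^*\|^2-c(x). \tag{8}$$

Thus $x^*$ is the unique solution, and it has quadratic growth.

## 3 Algorithm Analysis

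### 3.1 The order barrier

We first show that progress on Problem 1 always leaves a violation of the sign that lowers $f$. No bound on the predictor is assumed.

**Lemma 1.** *In Problem 1, assume that $w=w(x)>0$, $c(x)\ge0$ and $S(x)\le w/2$. Let a step lead from $x$ to $\hat x$ with $f(\hat x)\le f(x)$, and put $\hat w=w(\hat x)$. Then*

$$c(\hat x)\ge(\delta/10)^\nu,\qquad\text{where }\ \delta=(\min\{w,1\}-\hat w)_+ .$$

**Proof.** The descent condition reads

$$\kappa\,(c(x)-c(\hat x))\le\tfrac12(w^2-\hat w^2). \tag{9}$$

If $\hat w\ge w$, then $\delta=0$ and (9) gives $c(\hat x)\ge0$. So let $d=w-\hat w>0$.

Since $S(x)<w$, one coordinate of $x$ is negative. By symmetry we take $x=(w,v)$ with $v<0$. Put $b=1+w$ and $a=\nabla c(x)=(b,1)^T$. The quotient $(w-\hat w)/(1+w)$ increases with $w$, so

$$\delta\le1,\qquad \delta\le d,\qquad \delta/2\le d/\max\{b,2\}. \tag{10}$$

The linearization error of $\tau\mapsto\frac12\tau_+^2$ is nonnegative. For a move from $\beta>0$ to $\beta-r$, it is at least $\frac12\min\{r,\beta\}^2$. Write $y=(y_1,y_2)$ and $h=w-y_1$. As $c(x)+a^Ts^p\ge0$, we obtain

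$$c(y)\ge\tfrac12\min\{h,w\}^2+\tfrac12(y_2)_+^2. \tag{11}$$

Let $\tilde a=\nabla c(\tilde x)$. Then $\hat x=(\hat u,\hat v)=y-t\tilde a$ with $t=c(y)/\|\tilde a\|^2\ge0$. Put $r=t\|\tilde a\|_\infty$, so that

$$\frac{c(y)}{2\|\tilde a\|_\infty}\le r\le\frac{c(y)}{\|\tilde a\|_\infty}. \tag{12}$$

From $\hat w\ge\hat u\ge w-h-r$ we get $d\le h+r$. Since $d\le w$, (11) and (12) show that

$$r\ge\frac d2,\qquad\text{or else}\qquad h\ge\frac d2\ \text{ and }\ r\ge\frac{d^2}{16\|\tilde a\|_\infty}. \tag{13}$$

*The fresh step.* Let $\beta=\|y_+\|_\infty$, so that $\|\tilde a\|_\infty=1+\beta$. Since $c(y)\le2\beta+\beta^2$, (12) and (13) give $0<r\le2\beta$. The linearization of $c$ at $y$ vanishes at $\hat x$, and the largest coordinate moves from $\beta$ to $\beta-r$. Hence $c(\hat x)\ge r^2/8$.

If $r\ge d/2$ or $\beta\le\max\{w,1\}$, then (10) and (13) give $r\ge\delta^2/32$. Otherwise $h>0$, so $\beta=y_2>1$, and (11) and (12) give $r\ge\beta^2/(4+4\beta)\ge1/8$. In all cases $c(\hat x)\ge\delta^4/8192\ge(\delta/10)^4$.

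*The frozen step.* Now $r=tb$. From (10), (13) and $d<b$,

$$t\ge d^2/(16b^2)\ge\delta^2/64. \tag{14}$$

The right side of (9) is positive, so (9) also holds with $\kappa$ replaced by $1$. This says that $S(\hat x)\ge S(x)$. Therefore

$$t\|a\|^2\le a^T(x-\hat x)=S(x)-S(\hat x)+w(w-\hat u)\le w(w-\hat u). \tag{15}$$

Substituting $w-\hat u=h+tb$ gives $wh\ge t(b+1)$, so $h\ge0$. Moreover,

$$\hat u=S(\hat x)-\hat v\ge S(x)-w\ge-\tfrac12w^2-w .$$

Since $\|a\|^2=2+2w+w^2$, (15) now gives $t\le w^2$.

Equation (4) becomes

$$c(\hat x)=\int_0^t\psi(\tau)\,d\tau,\qquad \psi(\tau)=bw-b(y_1-\tau b)_+-(y_2-\tau)_+ . \tag{16}$$

We distinguish three cases.

(i) If $y_2\le0$, then $\psi(\tau)=b\min\{h+\tau b,w\}$. This function is concave and nonnegative, and $\psi(t)\ge d$.

(ii) If $y_2>0$ and $y_1\ge0$, then $\psi\ge bw-a^Ty\ge bw-a^Tx=w-S(x)\ge w/2\ge d/2$.

(iii) If $y_2>0$ and $y_1<0$, then $y_2=\hat v+t\le\hat w+w^2$. Thus $\psi\ge bw-y_2\ge d$.

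In each case $c(\hat x)\ge td/2$. By (14), $c(\hat x)\ge\delta^3/128\ge(\delta/10)^3$. ∎

A run that is to end near the solution must keep $f$ almost nonnegative. This bounds the violation from above, and Lemma 1 turns that bound into a limit on progress.

**Theorem 1.** *Assume that $0<\kappa\epsilon\le1/8$. Let a monotone run on Problem 1 lead from $x_0$ to an $\epsilon$-KKT point $x_N$, with Jacobian count $J$. Then*

$$J\ge\log_{3/2}\ln\frac1{\kappa\epsilon}-7\qquad\text{and}\qquad N\ge\frac{\kappa^{1/4}}{20}. \tag{17}$$

*If all steps are frozen and $\kappa^3\epsilon\le1/8$, then*

$$N\ge0.3\,\kappa^{1/3}+\log_{3/2}\ln\frac1{\kappa^3\epsilon}-8. \tag{18}$$

*Finally, every infinite monotone run from $x_0$ that converges to $x^*=0$ satisfies $\|x_{k+1}\|\ge(\|x_k\|/22)^{\nu_k/2}>0$ for all large $k$. Here $\nu_k$ is the value of $\nu$ for step $k$.*

**Proof.** Write $w_k=w(x_k)$. For $k\le N$ we have $f(x_k)\ge f(x_N)\ge-\kappa\epsilon$, and hence

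$$c(x_k)\le\frac{w_k^2}{2\kappa}+\epsilon,\qquad S(x_k)\le\epsilon. \tag{19}$$

If both coordinates of $x_N$ are positive, then $w_N\le c(x_N)\le\epsilon$. Otherwise (7) gives $w_N\le\sqrt2(1+w_N)\epsilon$. In both cases $w_N\le2\epsilon\le\sqrt{2\kappa\epsilon}$.

Let $K\le N$ be the first index with $w_K\le\sqrt{2\kappa\epsilon}$. For $k<K$, (19) gives $S(x_k)\le w_k/2$. Starting from $c(x_0)=0$, Lemma 1 therefore applies by induction to each of the first $K$ steps.

Put $\omega_k=\max\{\min\{w_k,1\},\sqrt{2\kappa\epsilon}\}$. Then $\omega_0=1$ and $\omega_K=\sqrt{2\kappa\epsilon}\le1/2$. If $\omega_{k+1}<\omega_k$, then $\delta\ge\omega_k-\omega_{k+1}$ in Lemma 1, and (19) gives $c(x_{k+1})\le\omega_{k+1}^2/\kappa$. Thus

$$\omega_k\le\omega_{k+1}+10\,(\omega_{k+1}^2/\kappa)^{1/\nu_k}\qquad(k<K). \tag{20}$$

Each step lowers $\omega_k$ by at most $10\kappa^{-1/4}$, which proves the second bound in (17).

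Next, (20) gives $\omega_{k+1}\ge(\omega_k/11)^{\nu_k/2}$. Put $q_k=\omega_k/11^3$. A frozen step has $q_{k+1}\ge q_k^{3/2}$, and a fresh step has $q_{k+1}\ge q_k^2\ge q_k^{9/4}$. Consequently

$$\sqrt{\kappa\epsilon}\ge q_K\ge11^{-3(3/2)^J}.$$

Since $\log_{3/2}(6\ln11)<6.6$, the first bound in (17) follows.

For (18), put $z_k=\kappa\omega_k$, so that $z_0=\kappa$ and $z_K=\sqrt{2\kappa^3\epsilon}<1$. Inequality (20) becomes $z_k\le z_{k+1}+10z_{k+1}^{2/3}$, which implies $z_k^{1/3}\le z_{k+1}^{1/3}+10/3$. Let $j<K$ be the last index with $z_j\ge1$. Then $j\ge0.3\kappa^{1/3}-1.3$. For $j\le k<K$ we have $z_{k+1}/11^3\ge(z_k/11^3)^{3/2}$. As above, this gives

$$K-j\ge\log_{3/2}\ln\frac1{\kappa^3\epsilon}-6.6 .$$

Adding the two estimates proves (18).

A run converging to $0$ has $f(x_k)\ge0$, so (19) holds with $\epsilon=0$. The same induction gives $c(x_k)\ge0$ and $\omega_{k+1}\ge(\omega_k/11)^{\nu_k/2}>0$ for all $k$. Since $-w_k^2/2\le S(x_k)\le0$, we have $w_k\le\|x_k\|\le2w_k$ once $w_k\le1$. This proves the last assertion. ∎

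**Remark 2.** A penalty parameter fixed in advance does not remove the barrier. Suppose that $f+\varrho|c|$ is nonincreasing instead of $f$, with $0\le\varrho\le\kappa-1$. This function is at least $\frac12w^2-(\kappa-\varrho)c$, with equality where $c\ge0$. The same induction therefore proves Theorem 1 with $\kappa-\varrho$ in place of $\kappa$.

For a smooth constraint, the leading term of (4) is odd in the step. The barrier then appears on a cone of starting points.

**Theorem 2.** *Let $f$ and $c$ be twice continuously differentiable near a KKT point $x^*$ with multiplier $\lambda^*$, and let $A(x^*)$ have full row rank. Define*

$$H(e,e')=\big(e^T\nabla^2c_i(x^*)e'\big)_{i=1}^m,\qquad T(e)=(\lambda^*)^TH\big(e,A(x^*)^\dagger H(e,e)\big).$$

*For each $\gamma>0$ there is $\gamma'>0$ with the following property. If $x=x^*+e$ is feasible and sufficiently near $x^*$, and $T(e)\ge\gamma\|e\|^3$, then every frozen step from $x$ with $f(\hat x)\ge f(x^*)$ satisfies*

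$$\|\hat x-x^*\|\ge\gamma'\|x-x^*\|^{3/2}.$$

**Proof.** Put $\hat e=\hat x-x^*$. We may assume that $\|\hat e\|\le\|e\|^{3/2}$. The vectors $s^p$ and $s^c$ are orthogonal, so $\|s^p\|\le\|\hat x-x\|\le2\|e\|$. Hence $c(y)=\frac12H(s^p,s^p)+o(\|e\|^2)$ and $s^c=O(\|e\|^2)$. It follows that

$$s^p=-e+o(\|e\|),\qquad s^c=-\tfrac12A(x^*)^\dagger H(e,e)+o(\|e\|^2).$$

By (4), $(\lambda^*)^Tc(\hat x)=\frac12T(e)+o(\|e\|^3)$, uniformly over such steps. Since $\nabla_xL(x^*,\lambda^*)=0$, we obtain for small $e$

$$0\le f(\hat x)-f(x^*)\le C\|\hat e\|^2-(\lambda^*)^Tc(\hat x)\le C\|\hat e\|^2-\tfrac14\gamma\|e\|^3 .\qquad∎$$

**Remark 3.** The form $T$ is odd. If it does not vanish identically on $\ker A(x^*)$, then for some $\gamma$ such points $x$ occur arbitrarily near $x^*$. An example is a linear objective on a noncircular ellipse, with the minimizer off the axes. A convergent monotone method with frozen steps then has no uniform estimate $\|x_1-x^*\|\le C\|x_0-x^*\|^q$ with $q>3/2$. Unlike Theorem 1, this statement concerns one step only.

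To show that $3/2$ is attained, we use the following local assumption.

**Assumption 1.** The point $x^*$ is a KKT point, $A(x^*)$ has full row rank, and $g$ and $A$ are Lipschitz near $x^*$. There are $\mu,M>0$ and symmetric matrices $B(x)$ such that, for $x=x^*+e$ near $x^*$,

$$f(x)-f(x^*)\ge\mu\|e\|^2-M\|c(x)\|,\qquad \mu P(x)\preceq B(x)\preceq MP(x),$$

$$\|p(x)-B(x)e\|\le M(\|e\|^2+\|c(x)\|).$$

Expanding $c(x^*)=0$ about $x$ also gives

$$(I-P(x))e=O(\|e\|^2+\|c(x)\|). \tag{21}$$

**Remark 4.** Assumption 1 holds at a regular minimizer with Lipschitz Hessians and the second-order sufficient condition. Take $B=P\,\nabla^2_{xx}L\,P$ with the least-squares multiplier. The growth inequality follows from that of the augmented Lagrangian, and the last inequality follows from $p=P\nabla_xL(x,\lambda^*)$ and (21).

It also holds for Problem 1. Growth follows from $\|x\|\le4w(x)+|c(x)|$ near $0$. Take $B=PDP$, where $D$ is the diagonal projection onto a largest coordinate of $x$. Then $B=(\frac12+o(1))P$, $p=Px_+$ and $\|x_+-Dx\|\le|c(x)|$, so (21) completes the verification.

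The next rule makes the regularization proportional to $\|p_k\|^{1/2}$, a scaling known from unconstrained Newton methods [17]. Here its purpose is to hold the iterates back from the solution.

**Theorem 3.** *Suppose that Assumption 1 holds. Use the predictor (5) with $B_k=B(x_k)$ and the prescribed time step*

$$\Delta t_k=\theta\,\|p_k\|^{-1/2},$$

*followed by the frozen corrector, and take every step. For each sufficiently small $\theta>0$ and each feasible $x_0\ne x^*$ sufficiently near $x^*$, the values $f(x_k)$ decrease strictly and $x_k\to x^*$ with Q-order exactly $3/2$.*

**Proof.** Constants in this proof do not depend on $\theta\in(0,1]$. Put $\vartheta=\min\{1,\mu/(2M)\}$. Consider an iterate $x=x^*+e$ with $e\ne0$ small and

$$\|c(x)\|\le\vartheta\|e\|^2. \tag{22}$$

Then $Pe=e+O(\|e\|^2)$ and $p=Be+O(\|e\|^2)$, so $\|p\|$ is comparable to $\|e\|$.

Let $\xi=\|p\|^{1/2}/\theta$ and $G=(\sigma_0\xi I+B)^{-1}P$. Since $B=PBP$, we have $0\preceq G\preceq I/\mu$ and $GB=P-\sigma_0\xi G$. The predictor is $s^p=-Gp/(1+\xi)=O(\|e\|)$. Thus $c(y)$ and $s^c$ are $O(\|e\|^2)$, and (4) gives $\|c(\hat x)\|\le C\|e\|^3$. Furthermore,

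$$\hat e=e+s^p+s^c=\frac{\xi}{1+\xi}(I+\sigma_0G)Pe+O(\|e\|^2).$$

In a neighbourhood depending on $\theta$ we have $\xi\le1$, and hence

$$\frac{\|e\|^{3/2}}{C\theta}\le\|\hat e\|\le\frac{C\|e\|^{3/2}}{\theta}.$$

Therefore $\|c(\hat x)\|\le C^3\theta^2\|\hat e\|^2$. We fix $\theta$ so small that $\hat x$ satisfies (22). Expanding $L(\cdot,\lambda^*)$ then gives $f(\hat x)-f(x^*)\le C'\|\hat e\|^2$. After shrinking the neighbourhood, we have $\|\hat e\|\le\|e\|/2$ and

$$f(\hat x)-f(x^*)<\tfrac12\mu\|e\|^2\le f(x)-f(x^*).$$

Since $x_0$ satisfies (22), induction completes the proof. ∎

### 3.2 The tolerance threshold

Rcm does not control the ratio $\|c\|/\|e\|^2$ in (22). We now show that it can enter the trap in its first step.

**Theorem 4.** *Apply Rcm to Problem 2 with a sufficiently small $\epsilon_0>0$.*

*(i) If $\epsilon\le20\sqrt{\epsilon_0}$ and $x_0=(\cos\phi,\sin\phi)$ with $\epsilon_0^{1/4}\le\phi\le(4\epsilon_0)^{1/4}$, then Rcm never stops. Its first step is accepted, and $\|p(x_1)\|_\infty>20\sqrt{\epsilon_0}$. Every later trial is rejected, whatever tangent predictor is used.*

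*(ii) From $x_0=(0,1)$ and with $\epsilon\le1$, it cannot stop in fewer than $\gamma\epsilon_0^{-1/4}$ iterations, where $\gamma>0$ is an absolute constant.*

*Hence, for small $\epsilon$, any tolerance $\epsilon_0\le\epsilon$ that gives termination from all feasible points satisfies $\epsilon_0<\epsilon^2/400$ and costs $\Omega(\epsilon^{-1/2})$ iterations from $(0,1)$.*

**Proof.** For a tangent predictor and either corrector, direct expansion gives

$$c(y)=c(x)+\tfrac12\|s^p\|^2,\qquad \|s^c\|=\frac{|c(y)|}{\|\tilde x\|},\qquad c(\hat x)=\tfrac12\|s^c\|^2. \tag{23}$$

In particular, all iterates satisfy $0\le c\le\epsilon_0$, and $\|\tilde x\|\ge1$.

(i) Since $B_0=I$, the first predictor is

$$s_0^p=-p_0/\Lambda=h(\sin\phi,-\cos\phi),\qquad h=\phi-\tfrac14\phi^2+O(\phi^3).$$

As $\|p_0\|=\Lambda h$, the method does not stop at $x_0$. The frozen corrector gives $x_1=(1-h^2/2)x_0+s_0^p$, with $c(x_1)=h^4/8\le\epsilon_0$. The second coordinate of $x_1$ is $v_1=\phi^2/4+O(\phi^3)$. The first is $(1+h^4/4-v_1^2)^{1/2}=1+O(\phi^4)$. By the identity in (8),

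$$F(x_1)=\tfrac1{32}\phi^4-\tfrac18\phi^4+O(\phi^5)\le-\tfrac1{11}\phi^4. \tag{24}$$

Up to errors $O(\phi^3)$, we have

$$Ared_0=\tfrac12\Lambda\phi^2,\qquad Pred_0=\tfrac12(\Lambda-1)\phi^2,\qquad \|s_0^p\|\|p_0\|=\Lambda\phi^2 .$$

So the step passes (6). Also $\|p(x_1)\|_\infty=\Lambda\phi^2/4+O(\phi^3)>20\sqrt{\epsilon_0}$.

Suppose that a step from $x_1$ to $\hat x$ is accepted. Then $F(\hat x)\le F(x_1)$, and (8) and (24) give

$$\tfrac13\|\hat x-x^*\|^2+\tfrac1{11}\phi^4\le c(\hat x)\le\epsilon_0\le\phi^4. \tag{25}$$

Hence $\hat x-x_1=O(\phi^2)$. By (23), $s^c=O(\phi^2)$, and so $s^p=O(\phi^2)$. Applying (23) again gives $c(y)=O(\phi^4)$ and $c(\hat x)=O(\phi^8)$. This contradicts (25).

(ii) An accepted step has $\|s^c\|\le\sqrt{2\epsilon_0}$, and thus $\|\tilde x\|\le2$. By (23), $\frac12\|s^p\|^2\le c(y)\le2\sqrt{2\epsilon_0}$. Every accepted step therefore has length $O(\epsilon_0^{1/4})$. Before stopping, the iterates must leave a fixed ball about $(0,1)$ on which $\|p\|_\infty>1$. ∎

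In particular, the choice $\epsilon_0=\epsilon/10$ fails on Problem 2 for every small $\epsilon$. For the converse we need a global assumption.

**Assumption 2.** The maps $g$ and $A$ are $M$-Lipschitz on $\mathbb R^n$. On a set $\{\|c\|\le\bar\epsilon\}$ with $\bar\epsilon>0$, the matrix $A$ has full row rank, $\|g\|\le M$, $\|A^\dagger\|\le M$ and $f\ge f_{\rm low}$. Each $B_k$ satisfies $\|B_k\|\le M$, and either $B_k\succeq0$ or $B_k=P_kB_kP_k$.

These are the two kinds of matrices treated in the convergence theorem of [1]. The functions of Problem 2 satisfy the assumption with $\bar\epsilon=1/4$. Below, $C$ depends only on $M$, $\bar\epsilon$ and the parameters of Rcm. Put

$$r_k=\|p_k\|,\qquad \tau_k=\frac{\Delta t_k^2}{\sigma_0(1+\Delta t_k)},\qquad U(r)=\bar\tau\min\{1,\epsilon_0^{1/4}/r\}.$$

A very short predictor can fail, because it gains less than the corrector loses. The next lemma gives a window of time steps that succeed.

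**Lemma 2.** *Suppose that Assumption 2 holds. There is $K\ge1$ such that the following is true for every sufficiently small $\bar\tau>0$. If $\|c(x_k)\|\le\epsilon_0\le\bar\tau$, $r_k>0$ and $\tau_k\le\bar\tau$, then*

$$\|s_k\|\le C(\tau_kr_k+\epsilon_0). \tag{26}$$

*If also $K\epsilon_0/r_k^2\le\tau_k\le U(r_k)$, then the step is accepted and $\Delta t_k$ is doubled.*

**Proof.** For small $\bar\tau$ we have $M\Delta t_k/\sigma_0\le1/5$. Put $\ell=\tau_kr_k\le\bar\tau M$. By (5),

$$s_k^p=-\tau_kP_k(I+\Delta t_kB_k/\sigma_0)^{-1}p_k,\qquad\text{so}\qquad\|s_k^p+\tau_kp_k\|\le\ell/4 .$$

Thus $\|c(y)\|\le\epsilon_0+M\ell^2\le\bar\epsilon$. With $E=\epsilon_0+\ell^2$, either corrector satisfies $\|s^c\|\le CE$. This proves (26) and $\|s_k\|^2\le CE$.

Inside the window, $\ell\le\bar\tau\epsilon_0^{1/4}$. By (4), the fresh corrector leaves a violation of at most $CE^2\le2C(\epsilon_0^2+\bar\tau^4\epsilon_0)\le\epsilon_0$. So the feasibility test is passed, whichever corrector Rcm selects. Moreover,

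$$Pred_k\ge\tfrac34\ell r_k-CE,\qquad |Ared_k-Pred_k|\le CE,\qquad E\le(K^{-1}+\bar\tau)\ell r_k .$$

For large $K$ and small $\bar\tau$ we have $CE\le\ell r_k/8$. Then $Pred_k\ge\frac58\ell r_k\ge\frac12\|s_k^p\|r_k$ and $|\rho_k-1|\le1/5$. ∎

It remains to show that halving never carries the time step below this window.

**Theorem 5.** *Suppose that Assumption 2 holds. There is $\theta_0>0$, depending only on $M$, $\bar\epsilon$ and the parameters of Rcm, with the following property. If $0<\epsilon\le1$, $0<\epsilon_0\le\theta_0\epsilon^2$ and $\|c(x_0)\|\le\epsilon_0$, then Rcm stops at an $\epsilon$-KKT point within*

$$C\,(1+f(x_0)-f_{\rm low})\big(\epsilon^{-2}+\epsilon^{-1}\epsilon_0^{-1/4}\big)$$

*iterations. For $\epsilon_0=\theta_0\epsilon^2$ this is $O(\epsilon^{-2})$.*

**Proof.** Fix a small $\bar\tau\le\min\{1,\tau_0\}$, and take $\theta_0=(\bar\tau/(8K))^2$. Consider indices with $r_k>\epsilon$. Then

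$$U(r_k)r_k^2\ge\bar\tau\epsilon\min\{\epsilon,\epsilon_0^{1/4}\}\ge\bar\tau\epsilon_0/\sqrt{\theta_0}=8K\epsilon_0. \tag{27}$$

Thus the window contains $[U(r_k)/8,\,U(r_k)]$.

At two points of $\{\|c\|\le\bar\epsilon\}$, the projections satisfy $P-P'=P(I-P')-(I-P)P'$ and $(I-P)P'=A^\dagger(A-A')P'$. Hence $P$ and $p$ are Lipschitz on this set. If $\tau_k\le\bar\tau$, then (26) gives $r_{k+1}\ge r_k/2$ for small $\bar\tau$, and so $U(r_{k+1})\le2U(r_k)$.

We claim that $\tau_k\ge U(r_k)/8$ until the method stops. This holds for $k=0$. Halving $\Delta t_k$ divides $\tau_k$ by at most $4$, and doubling it multiplies $\tau_k$ by at least $2$. There are three cases.

(i) If $\tau_k>\bar\tau$, then $\tau_{k+1}\ge\bar\tau/4\ge U(r_{k+1})/4$.

(ii) If $U(r_k)<\tau_k\le\bar\tau$, then $\tau_{k+1}\ge U(r_k)/4\ge U(r_{k+1})/8$.

(iii) If $U(r_k)/8\le\tau_k\le U(r_k)$, then Lemma 2 gives $\tau_{k+1}\ge2\tau_k\ge U(r_{k+1})/8$.

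This proves the claim.

Let $\sigma=\sigma_0/\Delta t_k$ and $d=(\sigma I+B_k)^{-1}p_k$. If $B_k\succeq0$, then $r_k\|P_kd\|\ge p_k^Td\ge r_k^2/(\sigma+M)$. If $B_k=P_kB_kP_k$, then $P_kd=d$ and $r_k\le(\sigma+M)\|d\|$. In both cases

$$\frac{\|s_k^p\|}{r_k}\ge\frac{\Delta t_k}{(1+\Delta t_k)(\sigma_0/\Delta t_k+M)}\ge\tfrac56\min\{\tau_k,\bar\tau\}\ge\frac{U(r_k)}{10}.$$

The middle inequality holds because its left side increases with $\Delta t_k$ and equals $\tau_k/(1+M\Delta t_k/\sigma_0)$. By (6) and (27), each accepted step lowers $f$ by at least $\frac1{10}\eta^2\bar\tau\epsilon\min\{\epsilon,\epsilon_0^{1/4}\}$. This bounds the number of accepted steps.

Finally, $\Delta t_k\ge\sigma_0\tau_k\ge\sigma_0U(M)/8$. A rejection halves $\Delta t_k$, and an acceptance at most doubles it. Rejections therefore outnumber acceptances by at most $C(1+\ln(1/\epsilon_0))$, which the stated bound absorbs. ∎

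**Remark 5.** Theorem 5 does not follow from the proof in [1]. That proof needs a constant $\delta_0>0$ with $\delta_0\le\delta_c=O(\sqrt{\epsilon_0})$ and $\epsilon_0\le\delta_{\epsilon_0}=O(\delta_0^2\epsilon^2)$; see its Lemmas 3 and 4. These requirements are incompatible for small $\epsilon$. The argument above closes this gap and adds an iteration bound.

## 4 Comparison with SQP

On Problem 1 the comparison can be made exactly, so we report no floating-point experiments.

At $x=(w,v)$ with $w>0\ge v$, take the SQP step with the matrix $\mathrm{diag}(1,0)$, which is the Hessian of $L(\cdot,\lambda^*)$ on this quadrant. The step minimizes $ws_1+\frac12s_1^2$ subject to $(1+w)s_1+s_2=-c(x)$, and it leads to $(0,w^2/2)$. By symmetry, full-step SQP satisfies $w_{k+1}=w_k^2/2$ for every $\kappa$. It needs only $\log_2\ln(1/\epsilon)+O(1)$ Jacobians, uniformly in $\kappa$.

For monotone runs with frozen steps, both terms of (18) are of the right size.

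**Proposition 1.** *For $\kappa\ge1$ and $0<\epsilon\le1/8$, Problem 1 has a monotone run from $x_0$, with tangent predictors and frozen correctors, that reaches an $\epsilon$-KKT point within $10\kappa^{1/3}+\log_{3/2}\ln(1/\epsilon)+3$ steps.*

**Proof.** Let $x=(w,v)$ with $0<w\le1$, $v<0$ and $0\le\kappa c(x)\le w^2/4$. The point $x_0$ is of this form. In the notation of Lemma 1, take $s^p=h(-1,b)$ and put $d=w-\hat u=h+tb$. Note that $tb\le c(y)/2$.

At $h=0$ we have $d\le w^2/(8\kappa)$ and $c(\hat x)=d^2/2$, so $\kappa c(\hat x)<\hat u^2/4$. Increase $h$ until $\hat u$ first vanishes. There $c(\hat x)>0$, since $t>0$ and $\psi>0$ by the formulas in cases (i) and (ii) of Lemma 1. Hence some intermediate $h$ gives $\kappa c(\hat x)=\hat u^2/4$ with $\hat u>0$. Then $\hat v<0$ and $\hat w=\hat u<w$. So $\hat x$ has the same form as $x$, and $f(\hat x)=\hat w^2/4<f(x)$.

Since $v\le-w$ and $h\le w\le1$, we have $y_2\le h$ and $c(y)\le c(x)+d^2$. Also $\psi\le bd$ in (16). Thus $c(\hat x)\le\frac12d(c(x)+d^2)$. Using $w^2\le2\hat w^2+2d^2$, we obtain $(1-d)\hat w^2\le3\kappa d^3$. It follows that $\hat w^2\le8\kappa d^3$; for $d>1/2$ this is immediate from $\hat w<1/2$.

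The numbers $z_k=\kappa w_k$ therefore satisfy $z_k\ge z_{k+1}+\frac12z_{k+1}^{2/3}$. While $z_{k+1}\ge1/16$, each step lowers $z_k^{1/3}$ by at least $1/10$. So $z_k<1/16$ after at most $10\kappa^{1/3}+1$ steps. From then on $8z_{k+1}\le(8z_k)^{3/2}$, and $\lceil\log_{3/2}\log_2(1/\epsilon)\rceil$ further steps give $w_k\le z_k\le\epsilon$. By (7), this point is $\epsilon$-KKT. ∎

## 5 Conclusions

With one corrector per step and the objective as merit function, $3/2$ is the best order per Jacobian evaluation that can be guaranteed under Assumption 1. No preconditioner or step control improves it, and none removes the polynomial dependence on $\kappa$ in Problem 1. For Rcm, the largest feasibility tolerance that guarantees termination under Assumption 2 is of order $\epsilon^2$.

The bound for entire runs is proved with a constraint that has a Lipschitz Jacobian but is not twice differentiable. For smooth constraints we have proved only the one-step bound. Methods with several correctors, or with a penalty parameter above the multiplier, are not covered. We have shown that the term $\kappa^{1/3}$ is sharp on Problem 1, and we leave open whether other problems force a larger power.
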